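# The Price of a Low-Rank Interactive Model for Matrix Completion with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix completion with side information fits a low-rank matrix $F$ by a model $X^TGY$. Most methods require the interaction matrix $G$ to be low rank, whereas the sparse interactive model minimizes its entrywise $\ell_1$ norm and leaves its rank free. We determine how much this freedom is worth. If $F$ has rank $r$ and there are $d$ side features, the constraint $\operatorname{rank}G\le k$ increases the minimum $\ell_1$ norm by a worst-case factor of order

$$\min\Big\{\sqrt r,\ 1+\frac{d-k}{\sqrt{d-r}}\Big\}.$$

The upper and lower bounds match up to absolute constants for all $r\le k<d$. Thus, for $r\ll d$, rank $d-\sqrt{rd}$ is no better than rank $r$, up to a constant factor. In this range the lower bound persists when $F$ is only approximated to a small constant relative error. At $k=r$ the factor is exactly the maximal relative projection constant of Banach space theory. A rank reduction algorithm attains the upper bounds.

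## 1 Introduction

Matrix completion estimates a matrix from some of its entries, usually by assuming that it has low rank. When the row and column entities have side features $X\in\mathbb R^{a\times m}$ and $Y\in\mathbb R^{b\times n}$, the target is modeled as

$$F=X^TGY. \tag{1}$$

Inductive methods, from the early ones [5, 14, 21] to recent ones [22, 23], transfer the low-rank assumption from $F$ to $G$. Lu, Liang, Sun and Bi [16] questioned this step. They observed that with redundant features a low-rank $F$ can come from a high-rank $G$, and they proposed to penalize $\|G\|_1=\sum_{i,j}|G_{ij}|$ instead. Their evidence that a rank constraint does harm was empirical.

Equation (1), if solvable, always has a solution of rank $r=\operatorname{rank}F$. A rank constraint can therefore hurt only by excluding the solutions of small norm. This raises a question: *how much $\ell_1$ norm does a rank constraint cost, and how much rank must be allowed before the cost disappears?*

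The closest results we know concern generalized inverses, which are the case $X^T=Y=F$. Fampa and Lee [10] construct a rank-$r$ solution within a factor of about $r^2$ of the minimum $\ell_1$ norm. Xu et al. [20] repair that proof and obtain a factor of about $r$ for a one-sided variant. These solutions also have a block support, which we do not ask for. Intermediate ranks are explored computationally in [12], and a very recent work [11] enlarges the support while keeping the rank at $r$. We know of no earlier bound describing the dependence on the rank budget.

In this paper, we answer the question for every rank budget. Let $d=\min(a,b)$. Our contributions are as follows.

(i) We find the worst-case cost of the constraint $\operatorname{rank}G\le k$ up to absolute constants, with no logarithmic loss. For a large fixed $r$ and $d\to\infty$, there are instances in which every nearly optimal $G$ has rank $d-O(\sqrt d)$. At $k=r$ we find the cost exactly.

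(ii) We show that the obstruction survives approximation, even though the hard instance is generated by $G=I$.

(iii) We give an algorithm that lowers the rank of any fitted model without changing its predictions, at a cost of optimal worst-case order.

## 2 The Rank-Constrained Interactive Model

Suppose that (1) is solvable and $r=\operatorname{rank}F\ge1$. For $r\le k\le d$ define

$$\gamma_k=\min\{\|H\|_1:\ X^THY=F,\ \operatorname{rank}H\le k\},\qquad \gamma=\gamma_d. \tag{2}$$

When all entries are observed, the equality-constrained model of [16] returns a matrix of norm $\gamma$. A solver that factors $H$ through $k$ latent dimensions can at best reach $\gamma_k$. The *price* of the constraint is

$$\Pi(r,k,d)=\sup\ \gamma_k/\gamma,$$

where the supremum is over all instances with $\operatorname{rank}F=r$ and $\min(a,b)=d$.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and maximum-entry norms, and $\sigma_l$ for the $l$-th largest singular value. The letters $c,C$ denote positive absolute constants that may change from line to line.

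The question does not arise for the nuclear norm or any other unitarily invariant norm, because the rank-$r$ matrix $(X^T)^+FY^+$ minimizes all of them. It also requires redundancy: if $X$ and $Y$ both have full row rank, then $G$ is unique. With redundancy on one side only, a rank depending on $r$ alone is enough.

**Proposition 1.** *If $X$ or $Y$ has full row rank, then $\gamma_k\le2\gamma$ for $k\ge5^r$.*

One might expect a similar statement when both sides are redundant. We show next that it fails.

## 3 Recovery Analysis

We first require $X^THY=F$ exactly and then allow an error. All proofs are in the supplementary materials.

### 3.1 The Price for Exact Recovery

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $1\le r\le k<d$,*

$$c\,\min\Big\{\sqrt r,\ 1+\frac{d-k}{\sqrt{d-r}}\Big\}\ \le\ \Pi(r,k,d)\ \le\ \min\Big\{\sqrt r,\ 1+\frac{4(d-k)}{\sqrt{d-r}}\Big\}.$$

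For $r\ll d$ there are three regimes.

| Rank budget | Order of the price |
|---|---|
| $r\le k\le d-\sqrt{rd}$ | $\sqrt r$ |
| $d-\sqrt{rd}\le k\le d-\sqrt d$ | $(d-k)/\sqrt d$ |
| $d-\sqrt d\le k\le d$ | $1$ |

To state the exact value at $k=r$, let

$$\lambda(r,d)=\max\sum_{i,j}w_iw_j|P_{ij}|, \tag{3}$$

where $w$ ranges over nonnegative unit vectors in $\mathbb R^d$ and $P$ over orthogonal projectors of rank $r$. By a theorem of Chalmers and Lewicki ([4]; see [8, Theorem 1.1]), this is the maximal relative projection constant of an $r$-dimensional subspace of $\ell_\infty^d$. Cauchy–Schwarz gives the Kadec–Snobar bound $\lambda(r,d)\le\sqrt r$ [15].

**Theorem 2.** *For all $1\le r<d$, $\ \Pi(r,r,d)=\lambda(r,d)$.*

### 3.2 The Price for $\epsilon$-Recovery

The lower bound in Theorem 1 comes from the following robust statement.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $r$ be a power of two and $d\ge C_0r$. There are $X\in\mathbb R^{d\times m}$ and $Y\in\mathbb R^{d\times n}$, each with orthonormal columns and with $m+n=d+r$, such that $F=X^TY$ has rank $r$ and every $H$ of rank at most $d-9\sqrt{rd}$ satisfies*

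$$\frac{\|X^THY-F\|_F}{\|F\|_F}+\frac{\|H-I\|_1}{d\sqrt r}\ \ge\ c_0. \tag{4}$$

The true model $G=I$ has $d$ nonzero entries and norm $d$. By (4), a model of rank at most $d-9\sqrt{rd}$ with relative error at most $c_0/2$ has norm at least $(c_0\sqrt r/2-1)d$. This is a limitation of the model class, so additional observations cannot remove it. Repeating all columns of $X$ and $Y$ equally often preserves (4), so the example also exists with many more entities than features.

The proof adapts two ideas from Banach space theory. The first is that well-bounded operators on a random space are close to scalars, which comes from the work of Gluskin, Szarek and Mankiewicz [13, 17, 18]. We prove a nuclear-norm form that needs only a bound on the total $\ell_1$ norm. The second is the telescoping of normalized traces used by Enflo and Davie [7, 9] to disprove the approximation property. It lets a constraint of rank $r$ determine that scalar, however large $d$ is.

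## 4 Rank Reduction Algorithm

By transposing and scaling, assume $a=d$ and $\|G\|_1=1$. The algorithm weights each feature by its share of the $\ell_1$ norm. It then removes directions that do not affect the predictions.

---

**Algorithm 1** Reducing the rank of an interactive model

**Input:** $X,Y,G$ and $k$, with $r=\operatorname{rank}(X^TGY)\le k<d$.

1. Let $w_i$ be the square root of the $\ell_1$ norm of row $i$ of $G$. Set $D=\operatorname{diag}(w)$ and $R=D^+G$.
2. Set $\mathcal B=\operatorname{range}(RY)$, $\mathcal K_1=\mathcal B\cap\ker(X^TD)$ and $\mathcal K_2=\mathcal B^\perp$.
3. Let $M_1$ be the orthogonal projector onto $\mathcal B\cap\mathcal K_1^\perp$. If $d-k>(d-r)/4$, return $DM_1R$.
4. Let $P$ be the orthogonal projector onto whichever of $\mathcal K_1,\mathcal K_2$ has larger dimension. Draw a set $S$ of $d-k$ indices with probability proportional to $\det P_{SS}$.
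5. Set $Q=P_{:,S}(P_{SS})^{-1}I_{S,:}$. Set $M_2=I-Q$ if $\mathcal K_1$ was chosen, and $M_2=I-Q^T$ otherwise.
6. Return whichever of $DM_1R$ and $DM_2R$ has smaller $\ell_1$ norm.

---

Step 4 is volume sampling. Its analysis is a weighted form of the inverse-trace computation of Avron and Boutsidis [2].

**Theorem 4.** *The output $H$ satisfies $X^THY=X^TGY$ and $\operatorname{rank}H\le k$. Moreover,*

$$\|H\|_1\le\lambda(r,d)\,\|G\|_1,\qquad \mathbb E\|H\|_1\le\Big(1+\frac{4(d-k)}{\sqrt{d-r}}\Big)\|G\|_1 .$$

## 5 Examples

**Three features.** Let $X=I_3$ and $Y=F=I_3-\frac13\mathbf 1\mathbf 1^T$. Then $G=I_3$ is a solution of norm 3. The rank-two solutions are $H=F+x\mathbf 1^T$ with $x\perp\mathbf 1$. Each satisfies $\|H\|_1\ge\langle2I-\mathbf 1\mathbf 1^T,H\rangle=4$, with equality at $x=0$.

**Exact prices.** Theorem 2 and the values collected in [8] give the following table. In particular, no rank-two instance has a larger ratio than the example above.

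| $r$ | 1 | 2 | 3 | 7 | 23 |
|---|---|---|---|---|---|
| $\Pi(r,r,d)$ | $1$ | $4/3$ | $(1+\sqrt5)/2$ | $5/2$ | $14/3$ |
| valid for $d\ge$ | 1 | 3 | 6 | 28 | 276 |

## 6 Conclusion

We have determined the price of a rank constraint in the sparse interactive model. It never exceeds $\sqrt r$, but in the worst case it stays of that order until the interaction matrix has almost full rank. This confirms, in quantitative form, the suggestion of [16] that a low-rank matrix can call for a high-rank model.

Our results concern worst-case representation and are not minimax bounds on sample size. The constants in the lower bounds are not optimized. It remains open whether $\inf_k\sup_d\Pi(r,k,d)>1$ already for $r=2$.

---

# Supplementary Materials

Section S1 treats exact recovery using Theorems 3 and 4. Those two theorems are proved independently in Sections S2 and S3.

## S1 The Price for Exact Recovery

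**Proof of Theorem 1.** The upper bound follows by applying Theorem 4 to an $\ell_1$ minimizer.

For the lower bound put $s=d-r$, $j=d-k\le s$ and $K=\min\{\sqrt r,\ j/\sqrt s\}$. Since $\Pi\ge1$, it suffices to prove $\Pi\ge cK$ when $K$ exceeds a large constant.

Fix $\eta=\min\{1/C_0,1/648\}$, and let $r'$ be the largest power of two not exceeding $\eta K^2$. Put $u=r-r'$ and $d'=d-u=s+r'$. Since $K^2\le j^2/s\le s$, we have

$$C_0r'\le d'\le2s,\qquad 9\sqrt{r'd'}\le9\sqrt{2\eta}\,j\le j/2 .$$

Take $X,Y$ from Theorem 3 with parameters $(r',d')$, and set

$$\bar X=X\oplus I_u,\qquad \bar Y=Y\oplus I_u,\qquad \bar G=I_{d'}\oplus d^{-1}I_u .$$

This instance has $d$ features, rank $r$, and $\gamma\le2d'$.

Let $H$ be a solution of rank at most $k$. Its blocks satisfy

$$X^TH_{11}Y=X^TY,\qquad X^TH_{12}=0,\qquad H_{21}Y=0,\qquad H_{22}=d^{-1}I_u .$$

Writing $\kappa=\dim\ker H_{11}$, we obtain

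$$\operatorname{rank}(\bar X^TH)=u+\operatorname{rank}(X^TH_{11})\ge u+m-\kappa,$$

and likewise $\operatorname{rank}(H\bar Y)\ge u+n-\kappa$. By the Frobenius rank inequality, these two ranks sum to at most $k+r$. Since $2u+m+n=d+r$, it follows that $\kappa\ge j/2\ge9\sqrt{r'd'}$.

Theorem 3 now gives $\|H\|_1\ge\|H_{11}\|_1\ge(c_0\sqrt{r'}-1)d'$. As $r'>\eta K^2/2$, we conclude that $\gamma_k/\gamma\ge cK$. ∎

**Proof of Theorem 2.** Theorem 4 gives the upper bound. For the lower bound, let $(w,P)$ attain (3), and put $B_{ij}=w_iw_j\operatorname{sign}(P_{ij})$. Then $P$ maximizes $\operatorname{tr}(BP')$ over rank-$r$ orthogonal projectors $P'$. Differentiating along rotations of $P$ gives $BP=PB$.

Let $D$ be $\operatorname{diag}(w)$ with each zero diagonal entry replaced by $\epsilon>0$. Take $X=I$, $Y=D^{-1}P$ and $G=D^2$. Then $F=DP$ has rank $r$, and $\gamma\le1+d\epsilon^2$.

If $H$ is a solution of rank $r$, then $M=D^{-1}HD^{-1}$ satisfies $MP=P$. Its range therefore equals that of $P$, so $PM=M$. Hence

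$$\|H\|_1\ge\operatorname{tr}(BM)=\operatorname{tr}(BPM)=\operatorname{tr}(PBM)=\operatorname{tr}(BMP)=\operatorname{tr}(BP)=\lambda(r,d).$$

Let $\epsilon\to0$. ∎

**Proof of Proposition 1.** Suppose that $X$ has full row rank. Then $GY$ has rank $r$, and $H$ is a solution exactly when $HY=GY$. Give the row space of $GY$ the norm $|v|=\min\{\|h\|_1:h^TY=v\}$. Then $\gamma$ is the sum of the norms of the rows of $GY$.

The unit sphere of this norm has a $\frac12$-net $\{v_l\}$ of size at most $5^r$. By successive approximation, every $v$ equals $\sum c_lv_l$ with $\sum|c_l|\le2|v|$. Choose $h_l$ with $h_l^TY=v_l$ and $\|h_l\|_1=1$. Form each row of $H$ as the corresponding combination of the $h_l^T$. ∎

## S2 The Price for $\epsilon$-Recovery

We first give two deterministic conditions that imply (4). We then show that the first holds with high probability and construct matrices satisfying both. Throughout, $d\ge C_0r$ with $C_0$ sufficiently large, and

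$$\Delta(Z)=\|X^TZY\|_F+\|Z\|_1/d .$$

**Lemma 1.** *Let $T\in\mathbb R^{d\times t}$ and $V\in\mathbb R^{d\times q}$ have orthonormal columns, with $\operatorname{range}V\subseteq\operatorname{range}T$, $t\ge d-8\sqrt{rd}$ and $q\ge\sqrt{rd}$. Assume that every $Z\in\mathbb R^{d\times d}$ satisfies*

$$\textbf{A1}\qquad \min_{\mu\in\mathbb R}\|T^TZT-\mu I\|_*\le C\sqrt d\,\Delta(Z),$$

$$\textbf{A2}\qquad |\operatorname{tr}(V^TZV)|/q\le C\Delta(Z)/\sqrt r .$$

*Then $\Delta(H-I)\ge\sqrt r/(3C)$ whenever $\operatorname{rank}H\le d-9\sqrt{rd}$.*

**Proof.** Put $Z=H-I$, and let $\mu$ attain the minimum in A1. If $W$ has $q'\ge\sqrt{rd}$ orthonormal columns in the range of $T$, then A1 gives

$$\big|\operatorname{tr}(W^TZW)/q'-\mu\big|\le C\Delta(Z)/\sqrt r .$$

The space $\ker H\cap\operatorname{range}T$ has dimension at least $\sqrt{rd}$, and $Z=-I$ on it. Taking $W$ to be a basis of this space gives $|1+\mu|\le C\Delta(Z)/\sqrt r$. Taking $W=V$ and using A2 gives $|\mu|\le2C\Delta(Z)/\sqrt r$. Add the two inequalities. ∎

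### S2.1 A1 holds with high probability

Fix $T\in\mathbb R^{d\times t}$ with orthonormal columns and $t\ge d/2$. Let $p=\lfloor t/3\rfloor$, let $\Gamma\in\mathbb R^{t\times p}$ have independent $N(0,1/t)$ entries, and let $P$ be the orthogonal projector onto its range.

**Lemma 2.** *With probability at least $1-Ce^{-cd}$, every $Z\in\mathbb R^{d\times d}$ satisfies*

$$\min_\mu\|T^TZT-\mu I\|_*\le C\|(I-P)T^TZTP\|_*+C\|Z\|_1/\sqrt d .$$

The proof uses a version of Szarek's mixing condition [18]. For $M\in\mathbb R^{t\times t}$ and $1\le l\le h:=\lfloor t/100\rfloor$, define

$$\beta_l(M)=\max\big\{\sigma_l\big(U^TM(I-UU^T)\big):\ U\in\mathbb R^{t\times l},\ U^TU=I\big\}.$$

Each $\beta_l$ is 1-Lipschitz in the spectral norm. Lemma 3 shows that these numbers control the distance to the scalars. Lemma 4 shows that $P$ detects them for a fixed matrix. Lemma 5 permits a union bound.

**Lemma 3.** $\ \min_\mu\|M-\mu I\|_*\le C\sum_{l\le h}\beta_l(M)$.

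**Proof.** Both sides are unchanged by adding a scalar matrix, so assume $\operatorname{tr}M=0$. Let $Q$ be a uniformly random orthogonal projector of rank $h$. Orthogonal invariance gives

$$\mathbb E\,Q_{ij}Q_{i'j'}=\alpha\,\delta_{ij}\delta_{i'j'}+\theta\,(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}).$$

The identities $Q^2=Q$ and $\operatorname{tr}Q=h$ yield $\alpha+(t+1)\theta=h/t$ and $t\alpha+2\theta=h^2/t$. Consequently,

$$\mathbb E\,QM(I-Q)=\theta\big((t+1)M-M^T\big),\qquad t\theta=\frac{h(t-h)}{(t-1)(t+2)}\ge c .$$

Thus $c\|M\|_*\le\mathbb E\|QM(I-Q)\|_*$.

It remains to check that $\sigma_l(QM(I-Q))\le\beta_l(M)$. If this singular value is positive, let $U$ consist of the top $l$ left singular vectors. They lie in the range of $Q$, so $U^TQM(I-Q)=U^TM(I-UU^T)(I-Q)$, and the inequality follows. ∎

**Lemma 4.** *Fix $M$ and $l\le h$. With probability at least $1-2e^{-tl/200}$, either $\|\Gamma\|>3$ or*

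$$\sigma_{\lceil l/2\rceil}\big((I-P)MP\big)\ge\beta_l(M)/240 .$$

**Proof.** Put $\nu=\lfloor l/4\rfloor$. If $W$ is a $p'\times l$ matrix with independent $N(0,1/t)$ entries and $p'\ge t/4$, then

$$\mathbb P\big(\sigma_{l-\nu}(W)<1/5\big)\le e^{-tl/200}. \tag{5}$$

Indeed, $f(W)=(\sum_{i=l-\nu}^l\sigma_i(W)^2)^{1/2}$ is the Frobenius distance to the matrices of rank below $l-\nu$, so it is 1-Lipschitz. Gordon's bound $\mathbb E\sigma_l(W)\ge(\sqrt{p'}-\sqrt l)/\sqrt t$ (see [6]) gives $\mathbb Ef\ge0.4\sqrt{\nu+1}$. The event in (5) forces $f<0.2\sqrt{\nu+1}$. By Gaussian concentration its probability is at most $e^{-t(\nu+1)/50}$, which proves (5).

We may assume $\beta_l(M)=1$. Let $U$ attain the maximum, and let $U_\perp$ complete it to an orthonormal basis. Choose an orthogonal matrix $O$, depending only on $U^T\Gamma$, so that the first $p-l$ columns of $U^T\Gamma O$ vanish. Write $\Gamma O=[\Gamma',\Gamma'']$, where $\Gamma''$ has $l$ columns. Since $U_\perp^T\Gamma$ is independent of $O$, we have

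$$\Gamma'=U_\perp W',\qquad U_\perp^T\Gamma''=W'',$$

where all entries of $W'$ and $W''$ are independent $N(0,1/t)$.

*First reveal $W'$.* Write $U^TMU_\perp=SR$, where $S$ is square with $\sigma_l(S)=1$ and $R$ has orthonormal rows. Apply (5) to $(RW')^T$. Outside its failure event, there is a subspace $\mathcal S$ of dimension $l-\nu$, determined by $W'$, with

$$\|U^TM\Gamma'x\|\ge\|x\|/5\qquad(x\in\mathcal S). \tag{6}$$

Let the columns of $J$ be an orthonormal basis of the orthogonal complement of

$$\operatorname{range}U+\operatorname{range}\Gamma'+M\Gamma'\mathcal S .$$

There are at least $t-p-l\ge t/4$ such columns.

*Then reveal $W''$.* Conditionally on $W'$, the matrix $J^T\Gamma''$ has independent $N(0,1/t)$ entries. Outside a second failure event from (5), there is a subspace $\mathcal S''\subseteq\mathbb R^l$ of codimension $\nu$ with

$$\|J^T\Gamma''y\|\ge\|y\|/5\qquad(y\in\mathcal S''). \tag{7}$$

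Almost surely $\Gamma$ has full column rank. So for $x\in\mathcal S$ we can write

$$M\Gamma'x=\Gamma'x'+\Gamma''y+z,\qquad z=(I-P)M\Gamma'x,$$

with $x'$ and $y$ linear in $x$. Restrict $x$ to the subspace on which $y\in\mathcal S''$. Its dimension is at least $l-2\nu\ge\lceil l/2\rceil$.

Multiplying by $J^T$ and using (7) gives $\|y\|\le5\|z\|$. If $\|\Gamma\|\le3$, multiplying by $U^T$ and using (6) gives

$$\|x\|/5\le3\|y\|+\|z\|\le16\|z\|.$$

Hence $\|z\|\ge\|\Gamma'x\|/240$. Since $\Gamma'$ is injective and maps into the range of $P$, the lemma follows. ∎

Let $\psi(x)=\min\{x^{3/2},x^{1/2}\}$. Below, $\sum_\rho$ runs over the $2d$ row and column $\ell_1$ norms of $Z$. The next lemma uses random rounding, as in [1], on a grid adapted to these norms.

**Lemma 5.** *There is a probability distribution $\pi$ on a countable set of $d\times d$ matrices such that, for every $Z$, some $N$ in this set satisfies $\|Z-N\|\le C_1$, with $C_1$ absolute, and*

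$$\log\frac1{\pi(N)}\le Cd\sum_\rho\psi\big(\rho/\sqrt d\big)+C(1+\|Z\|_1)\log^2d .$$

**Proof.** We define $\pi$ by a sampling procedure. Draw independent integers $f_1,\dots,f_d,g_1,\dots,g_d\ge0$, each taking the value $f$ with probability $(1-1/d)d^{-f}$. Put

$$s_0=\lceil\sqrt{\log d}\,\rceil,\qquad s_{ij}=s_0+\max(f_i,g_j),\qquad \theta_{ij}=\frac{s_{ij}^4}{d^2+s_{ij}^4}.$$

Draw independent integers $z_{ij}$ with $\mathbb P(z_{ij}=z)=\frac{1-\theta_{ij}}{1+\theta_{ij}}\theta_{ij}^{|z|}$, and output the matrix $(z_{ij}/s_{ij})$.

Given $Z$, take $f_i$ and $g_j$ to be the integer parts of its row and column $\ell_1$ norms. This choice has negative log-probability at most $4+2\|Z\|_1\log d$. Obtain $N$ by rounding each $Z_{ij}$, independently and without bias, to an adjacent multiple of $1/s_{ij}$. Then

$$\mathbb E|N_{ij}|=|Z_{ij}|,\qquad |N_{ij}-Z_{ij}|\le1/s_0,\qquad \operatorname{Var}N_{ij}\le|Z_{ij}|/s_{ij}.$$

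In particular, the variances sum to at most 1 along every row and column.

We use the following bound of Bandeira and van Handel ([3, Corollary 3.6], after symmetrization and dilation). If a $d\times d$ matrix has independent centered entries bounded by $\sigma_*$, with row and column variance sums at most $\sigma^2$, then its expected spectral norm is at most $C(\sigma+\sigma_*\sqrt{\log d})$. Here it gives $\mathbb E\|N-Z\|\le C$.

Given $f$ and $g$, the expected negative log-probability of the integers $s_{ij}N_{ij}$ is

$$\sum_{i,j}\Big[\log\big(1+2s_{ij}^4/d^2\big)+|Z_{ij}|\,s_{ij}\log\big(1+d^2/s_{ij}^4\big)\Big].$$

Charge entry $(i,j)$ to row $i$ if $f_i\ge g_j$, and to column $j$ otherwise. A row or column of norm $\rho$ is charged at most

$$d\log(1+2s^4/d^2)+\rho s\log(1+d^2/s^4),\qquad s=s_0+\lfloor\rho\rfloor .$$

If $\rho<s_0$, this is at most $C(1/d+\rho)\log^2d$. If $\rho\ge s_0$, then $\rho\le s\le2\rho$. With $x=s/\sqrt d$, the charge is then at most

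$$d\big[\log(1+2x^4)+x^2\log(1+x^{-4})\big]\le Cd\,\psi(x)\le Cd\,\psi(\rho/\sqrt d).$$

Sum the charges. By Markov's inequality, some rounding has both spectral error and negative log-probability at most three times their expectations. ∎

**Proof of Lemma 2.** Apply Lemma 4 to $T^TNT$ for every pair $(N,l)$ with $tl/400\ge\log(1/\pi(N))$. Each pair fails with probability at most $2\pi(N)e^{-tl/400}$. Also $\mathbb P(\|\Gamma\|>3)\le e^{-t/2}$ [6]. So with probability at least $1-Ce^{-cd}$, the singular value bound of Lemma 4 holds for all these pairs. Fix such a $\Gamma$.

By homogeneity assume $\|Z\|_1=1$. Put $M=T^TZT$, $E=(I-P)MP$ and $C_2=240(C_1+1)+C_1$. For $0<\delta\le1$, let $N$ be given by Lemma 5 applied to $Z/\delta$.

Suppose that $\beta_l(M)>C_2\delta$. Then either $l<400\log(1/\pi(N))/t$, or

$$\sigma_{\lceil l/2\rceil}(E/\delta)\ge\frac{\beta_l(M)/\delta-C_1}{240}-C_1>1 .$$

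Therefore

$$\#\{l\le h:\beta_l(M)>C_2\delta\}\le2\,\#\{i:\sigma_i(E)>\delta\}+C\sum_\rho\psi\Big(\frac{\rho}{\delta\sqrt d}\Big)+\frac{C\log^2d}{\delta d}. \tag{8}$$

The left side is always at most $d$. It vanishes for $\delta>1$, because $\|M\|\le1$. Integrate over $\delta>0$, using the bound $d$ on $(0,d^{-3/2})$ and (8) on $[d^{-3/2},1]$. Since $\sum_\rho\rho=2$ and $\int_0^\infty\psi(1/x)\,dx=4$, we get

$$\frac1{C_2}\sum_{l\le h}\beta_l(M)\le2\|E\|_*+\frac C{\sqrt d}+\frac{C\log^3d}{d}\le2\|E\|_*+\frac{C}{\sqrt d}.$$

Lemma 3 completes the proof. ∎

### S2.2 A2 holds by construction

We build a chain of subspaces of doubling dimension along which the normalized trace of $Z$ changes little. Let $q_i=2^ir$, and let $L$ be the first index with $q_L\ge\sqrt{rd}$. Then $q_L<2\sqrt{rd}$.

**Unbiased bases.** There are eight orthogonal $64\times64$ matrices $\Lambda_1,\dots,\Lambda_8$ such that $\Lambda_\alpha\Lambda_\beta^T$ has entries $\pm1/8$ for $\alpha\ne\beta$. Following [19], index the coordinates by the plane $\mathbb F_8^2$. For each of eight slopes, place the rows of a normalized $8\times8$ Hadamard matrix on every line of that slope. Lines of different slopes meet in exactly one point, which gives the claim.

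Write $q_i=2^f64^g$ with $0\le f<6$. For $\alpha=1,\dots,4$ define

$$O_{i\alpha}=I_{2^f}\otimes\Lambda_{\alpha'}^{\otimes g},\qquad \alpha'=\begin{cases}\alpha,& i\text{ even},\\ \alpha+4,& i\text{ odd}.\end{cases}$$

Then

$$\|O_{i\alpha}O_{i\beta}^T\|_\infty\le\frac6{\sqrt{q_i}}\quad(\alpha\ne\beta),\qquad \|(I_2\otimes O_{i\alpha})O_{i+1,\beta}^T\|_\infty\le\frac6{\sqrt{q_i}}\quad(\text{all }\alpha,\beta). \tag{9}$$

Indeed, each product is an orthogonal matrix tensored with $g$ factors whose entries are $\pm1/8$. Put

$$A_i=\frac12\begin{pmatrix}O_{i1}\\O_{i2}\\O_{i3}\\O_{i4}\end{pmatrix},\qquad B_i=\frac1{\sqrt2}\begin{pmatrix}O_{i1}&0\\-O_{i2}&0\\0&O_{i3}\\0&-O_{i4}\end{pmatrix}.$$

The columns of $[A_i,B_i]$ are orthonormal. The matrices $A_iA_i^T/q_i$ and $B_iB_i^T/q_{i+1}$ have the same diagonal blocks, namely $I/(4q_i)$. Hence (9) gives

$$\Big\|\frac{A_iA_i^T}{q_i}-\frac{B_iB_i^T}{q_{i+1}}\Big\|_\infty\le Cq_i^{-3/2},\qquad \|B_iA_{i+1}^T\|_\infty\le Cq_i^{-1/2}. \tag{10}$$

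**Embedding in $\mathbb R^d$.** Let $d_0$ be the largest power of two not exceeding $d$. For $C_0\ge1024$ we have $8q_L\le d_0$. For $0\le i\le L$, split the first $d_0$ coordinates into $4q_i$ equal consecutive blocks. Let $\Psi_i\in\mathbb R^{d\times4q_i}$ have one Haar vector per block. This vector equals $\sqrt{4q_i/d_0}$ on the first half of the block, its negative on the second half, and zero elsewhere.

The columns of all the $\Psi_i$ are jointly orthonormal. So are the columns of all the matrices

$$U_i=\Psi_iA_i\in\mathbb R^{d\times q_i},\qquad V_{i+1}=\Psi_iB_i\in\mathbb R^{d\times q_{i+1}}\qquad(0\le i\le L).$$

Each row of $\Psi_i$ has at most one nonzero entry, of size at most $C\sqrt{q_i/d}$. Thus (10) gives, whenever the matrices are defined,

$$\Big\|\frac{U_iU_i^T}{q_i}-\frac{V_{i+1}V_{i+1}^T}{q_{i+1}}\Big\|_\infty\le\frac C{d\sqrt{q_i}},\qquad \Big\|\frac{V_iU_i^T}{q_i}\Big\|_\infty\le\frac C{d\sqrt{q_i}}. \tag{11}$$

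Finally, set

$$X_0=Y_0=U_0,\qquad X_i=\frac{U_i+V_i}{\sqrt2},\qquad Y_i=\frac{U_i-V_i}{\sqrt2}\qquad(1\le i\le L).$$

**Lemma 6.** *If $X$ contains the columns of $X_0,\dots,X_L$ and $Y$ contains those of $Y_0,\dots,Y_L$, then A2 holds with $V=V_{L+1}$.*

**Proof.** Put $u_i=\operatorname{tr}(U_i^TZU_i)/q_i$, $v_i=\operatorname{tr}(V_i^TZV_i)/q_i$ and $\Delta=\Delta(Z)$. Since $X_i^TZY_i$ is a $q_i\times q_i$ submatrix of $X^TZY$,

$$|\operatorname{tr}(X_i^TZY_i)|/q_i\le\Delta/\sqrt{q_i}.$$

In particular, $|u_0|\le\Delta/\sqrt r$. For $1\le i\le L$,

$$\frac{2\operatorname{tr}(X_i^TZY_i)}{q_i}=u_i-v_i+\frac{\langle Z,\ V_iU_i^T-U_iV_i^T\rangle}{q_i}.$$

Since $\|Z\|_1\le d\Delta$, the second bound in (11) gives $|u_i-v_i|\le C\Delta/\sqrt{q_i}$. The first bound in (11) gives $|v_{i+1}-u_i|\le C\Delta/\sqrt{q_i}$ for $0\le i\le L$. Summing along $u_0,v_1,u_1,\dots,u_L,v_{L+1}$ yields

$$|v_{L+1}|\le C\Delta\sum_{i\ge0}(2^ir)^{-1/2}\le C\Delta/\sqrt r .\qquad∎$$

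**Proof of Theorem 3.** Let the columns of $T$ be an orthonormal basis of the orthogonal complement of the columns of $U_0,\dots,U_L,V_1,\dots,V_L$. Then $d-t\le4q_L<8\sqrt{rd}\le d/2$, and the range of $T$ contains that of $V_{L+1}$.

Fix a projector $P$ satisfying Lemma 2 for this $T$. Let $Y_*$ and $X_*$ be orthonormal bases of the ranges of $TP$ and $T(I-P)$, respectively. Define

$$X=[X_0,\dots,X_L,X_*],\qquad Y=[Y_0,\dots,Y_L,Y_*].$$

The columns of $X$ and $Y$, with the common block $U_0$ counted once, form an orthonormal basis of $\mathbb R^d$. Hence $m+n=d+r$, $F=X^TY=I_r\oplus0$, and $\|F\|_F=\sqrt r$.

Condition A1 follows from Lemma 2, because

$$\|(I-P)T^TZTP\|_*=\|X_*^TZY_*\|_*\le\sqrt d\,\|X^TZY\|_F .$$

Condition A2 follows from Lemma 6. Lemma 1 gives $\Delta(H-I)\ge c_0\sqrt r$, which is (4). ∎

## S3 Analysis of the Algorithm

**Proof of Theorem 4.** We have $G=DR$ and $\|w\|_2=1$, and row $i$ of $R$ has $\ell_1$ norm $w_i$. Thus, for every $M$,

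$$\|DMR\|_1\le|M|_w:=\sum_{i,l}w_iw_l|M_{il}|\le\|M\|_F .$$

*The first candidate.* The map $X^TD$ sends $\mathcal B$ onto the range of $F=X^TGY$, with kernel $\mathcal K_1$. Hence $M_1$ has rank $r$ and $X^TDM_1RY=F$. By (3), $|M_1|_w\le\lambda(r,d)$. Also,

$$|M_1|_w\le|I|_w+\|I-M_1\|_F=1+\sqrt{d-r}.$$

Put $j=d-k$. If $j>(d-r)/4$, the last quantity is at most $1+4j/\sqrt{d-r}$, and we are done.

*The second candidate.* Suppose $j\le(d-r)/4$. The dimensions of $\mathcal K_1$ and $\mathcal K_2$ sum to $d-r$, so $t=\operatorname{rank}P\ge(d-r)/2$. The matrix $Q$ is idempotent of rank $j$, so $M_2$ has rank $k$.

If $\mathcal K_1$ was chosen, then $X^TDQ=0$. If $\mathcal K_2$ was chosen, then $Q^TRY=0$. In both cases $X^TDM_2RY=F$.

Only the columns of $Q$ indexed by $S$ are nonzero, and column $i\in S$ has squared Euclidean norm $(P_{SS}^{-1})_{ii}$. By Cauchy–Schwarz,

$$|Q|_w^2\le j\sum_{i\in S}w_i^2(P_{SS}^{-1})_{ii}.$$

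The principal minors of $P$ of order $l$ are nonnegative and sum to $\binom tl$. Cramer's rule therefore gives

$$\mathbb E\sum_{i\in S}w_i^2(P_{SS}^{-1})_{ii}\le\binom tj^{-1}\sum_{|S'|=j-1}\det P_{S'S'}\sum_{i\notin S'}w_i^2\le\frac j{t-j+1}.$$

Since $|Q^T|_w=|Q|_w$, we conclude that

$$\mathbb E|M_2|_w\le1+\frac j{\sqrt{t-j+1}}\le1+\frac{2j}{\sqrt{d-r}}.$$

The algorithm returns the cheaper candidate, so both bounds hold. ∎
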